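# ESTIMATION OF SMOOTH FUNCTIONALS OVER SOLID SETS BY REDUCTION TO THE SQUARED NORM

Claude

*Autonomous unpublished manuscript*

We study the estimation of $F(s)$ in the Gaussian sequence model with noise level $\sigma$. The functional $F$ has Hölder smoothness $k\ge2$ in operator norm, and $s$ belongs to an arbitrary solid subset $\mathcal S$ of $l_2$ with radius between $\sigma$ and 1. We prove that efficient estimation is possible, uniformly in $F$ and $s$, if and only if it is possible for the single functional $\|s\|^2$ and the minimax error $\varepsilon$ for $s$ itself satisfies $\varepsilon^k=o(\sigma)$. More precisely, let $\Delta$ be the smallest attainable remainder in the efficient expansion for $\|s\|^2$. The smallest attainable remainder for the least favorable $F$ is of order $\Delta+\varepsilon^k$ when $k\le3$, when $\Delta=O(\sigma)$, and when $\mathcal S$ is fixed with $\Delta=\sigma^{\gamma+o(1)}$ for some $\gamma>0$. An example shows that some restriction of this kind is needed. The main tool is a model selection theorem: if the signals of a bounded solid set can be detected as soon as their squared norm reaches $\delta\ge\sigma^2$, then one can select from the data $O(\delta^2/\sigma^4)$ coordinates which carry all but $O(\delta)$ of the squared norm, on average. We derive the minimax rates over $l_p$-bodies for $p\le2$, the efficiency thresholds for sparse vectors, and adaptive estimators.

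*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Smooth functionals, quadratic functionals, efficient estimation, model selection, solid sets, $l_p$-bodies, Gaussian sequence model.

## 1. Introduction.

*The setting.* The data are

$$Y_j=s_j+\sigma\xi_j,\qquad j\ge1,\tag{1.1}$$

where the $\xi_j$ are independent standard normal variables and $s$ lies in a given subset $\mathcal S$ of $l_2$. We write $L(t)=\sum_jt_j\xi_j$ and $n=\sigma^{-2}$. An estimator of a differentiable functional $F(s)$ is called efficient if it equals $F(s)+\sigma L(\nabla F(s))$ up to a remainder $o(\sigma)$. We ask on which sets $\mathcal S$ all functionals of a given smoothness can be estimated efficiently, and how large the error is when they cannot.

We consider *solid* sets, which contain, along with a sequence, every sequence whose coordinates are no larger in modulus. Ellipsoids, hyperrectangles, $l_p$-bodies and Besov bodies are solid. So are the sets of vectors whose support lies in a family closed under taking subsets, and all unions and intersections of such sets. We assume neither convexity nor any rate of linear approximation.

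*Smooth functionals with prior information on $s$.* The question goes back to Ibragimov, Nemirovskii and Khas'minskii (1986); see also Nemirovski (2000). For sets with Kolmogorov widths $O(D^{-\beta})$, they found the critical smoothness $1+1/(2\beta)$, under side conditions on $\beta$ or on Hilbert–Schmidt norms of the derivatives. Koltchinskii and Zhilova (2021) worked with operator norms and found the critical smoothness $1/(1-a)$ in dimension $n^a$, $a<1$. Higher order bias corrections in more general models are studied by Zhou, Li and Zhang (2021), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026).

Such thresholds are sharp for the worst set with given widths or given dimension. They do not decide the question for an individual set. In particular they are pessimistic when nonlinear approximation is better than linear approximation, as it is for $l_p$-bodies with $p<2$.

*The case of the squared norm.* Much more is known about $\|s\|^2$, starting with Bickel and Ritov (1988) and Donoho and Nussbaum (1990). Laurent and Massart (2000) showed that, on $l_p$-bodies, a model selected from the data can give efficiency where a fixed model does not. The optimal rates were then found by Cai and Low (2005, 2006) and, for sparse vectors, by Collier, Comminges and Tsybakov (2017).

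Two remarks of Laurent and Massart are our starting point. They note that estimating $\|s\|^2$ is a step toward more general functionals. They also suggest that its difficulty is governed by some unknown notion of size of $\mathcal S$, different from the metric dimension which governs the estimation of $s$ [Birgé (1983)].

*Outline of the method and of the results.* We show that, on solid sets, these two notions of size are the only ones that matter for the efficient estimation of smooth functionals. Let $\Delta$ be the best remainder for $\|s\|^2$ and $\varepsilon$ the minimax error for $s$. Theorem 2 gives nonasymptotic bounds on the best remainder for the least favorable functional of smoothness $k\ge2$. When the radius of $\mathcal S$ lies between $\sigma$ and 1, this remainder is of order

$$\Delta+\varepsilon^k$$

provided that $k\le3$ or $\Delta=O(\sigma)$. A necessary and sufficient condition for efficiency follows. Cubic and higher order terms create no new obstruction to it, and no Hilbert–Schmidt condition is needed. Theorem 3 extends the formula to slower rates, for a fixed set on which $\Delta$ behaves like a power of $\sigma$. Proposition 1 shows that the formula can fail when none of these conditions holds.

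An estimator of $\|s\|^2$ returns one number, and it is not clear that it says anything about another functional, even a nondiagonal quadratic form. The link is Theorem 1. It states that a good estimator of $\|s\|^2$, or merely a good test of $s=0$, forces the existence of a small data-driven model which contains almost all of the signal. The closest results that we know are those of Neykov (2023), who expresses the detection radius of a quadratically convex orthosymmetric set through its Kolmogorov widths, and of Jia and Polyanskiy (2025), who bound the difficulty of estimation by that of detection for convex orthosymmetric sets, up to logarithms.

The remaining tools are classical. We use Taylor expansions on independent copies of the data, and lower bounds built from bumps, as in Nemirovski (2000). For slow rates we truncate multilinear forms at several resolutions, as do Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008).

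Section 2 contains the main results and Section 3 their consequences. The proofs are in Sections 4 and 5.

## 2. Estimation via a data-driven model.

### 2.1. Description of the problem.

We denote by $\|\cdot\|$ the norm of $l_2$ and by $|\cdot|_q$ the norm of $\mathbb L_q(\mathbb P_s)$. For a set of indices $m$, the sequence $s_m$ agrees with $s$ on $m$ and vanishes elsewhere. Procedures may be randomized.

**DEFINITION 1.** A set $\mathcal S\subset l_2$ is *solid* if $s\in\mathcal S$ and $|t_j|\le|s_j|$ for all $j$ imply $t\in\mathcal S$.

**DEFINITION 2.** Let $k\ge2$ and let $\ell$ be the largest integer strictly smaller than $k$. The class $\mathcal C^k$ consists of the real functions $F$ which are $\ell$ times Fréchet differentiable on $\{\|s\|<2\}$ and satisfy

$$\|D^jF(s)\|\le1\quad(1\le j\le\ell),\qquad\|D^\ell F(s)-D^\ell F(t)\|\le\|s-t\|^{k-\ell}.$$

The norm of a multilinear form is its supremum over unit vectors.

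We consider the minimax risk and the minimax remainder

$$R(F)=\inf_T\sup_{s\in\mathcal S}|T-F(s)|_2,\qquad R^\circ(F)=\inf_T\sup_{s\in\mathcal S}|T-F(s)-\sigma L(\nabla F(s))|_2.$$

Their suprema over $F\in\mathcal C^k$ are denoted by $R_k$ and $R_k^\circ$. The two characteristics of $\mathcal S$ that we need are

$$\Delta=R^\circ(\|\cdot\|^2),\qquad\varepsilon^2=\inf_{\hat s}\sup_{s\in\mathcal S}\mathbb E_s\|\hat s-s\|^2.$$

Our standing assumption for functionals is

$$\mathcal S\text{ is solid and }\sigma\le\sup_{s\in\mathcal S}\|s\|\le1.\tag{2.1}$$

Unless otherwise stated, $c$ and $C$ are positive constants depending at most on $k$, and $\asymp$ means equality up to such constants.

### 2.2. From a test to a model.

**DEFINITION 3.** A number $\delta\ge\sigma^2$ is *detectable* if some test rejects with probability at most $1/64$ at $s=0$, and with probability at least $1/2$ at every $s\in\mathcal S$ with $\|s\|^2\ge\delta$. The infimum of the detectable numbers is denoted by $\rho^2$.

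**THEOREM 1.** *Let $\mathcal S$ be a bounded solid set and let $\delta$ be detectable. There exists a set of indices $\hat m$, depending on the observation (1.1), such that*

$$\sup_{s\in\mathcal S}\mathbb E_s\Big[\|s-s_{\hat m}\|^2+\frac{\sigma^4}{\delta}|\hat m|\Big]\le C\delta,$$

*where $C$ is an absolute constant.*

COMMENTS. (i) A model of dimension $\delta^2/\sigma^4$ with squared bias $\delta$ is exactly what a chi-square statistic needs in order to estimate $\|s\|^2$ with remainder of order $\delta$. The theorem says that such a model can be found whenever detection is possible by any means.

(ii) In particular, under (2.1),

$$\Delta\asymp\rho^2\tag{2.2}$$

(see Lemma 4). We use this to read $\Delta$ off known results on testing.

(iii) The selection rule is obtained from the minimax theorem. We make no claim about the cost of computing it for a general $\mathcal S$.

### 2.3. The estimation procedure.

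Let $K=3\ell+4$ and $\sigma_1=\sqrt K\sigma$. Take independent standard Gaussian sequences $Z^1,\dots,Z^K$ with average $\bar Z$. Then the $Y^i=Y+\sigma_1(Z^i-\bar Z)$ are independent observations of $s$ at noise level $\sigma_1$. We call them *copies*, and write $L^i$ for the analogue of $L$.

The last $2\ell+3$ copies provide an estimator $\hat s$ in the unit ball and a model $\hat m$. Let $V$ be the span of $\hat s$ and of the basis vectors indexed by $\hat m$, and let $P$ be the orthogonal projection onto $V$. With $X^i=Y^i-\hat s$, we set

$$\tilde T=F(\hat s)+\sum_{j=1}^\ell\frac1{j!}D^jF(\hat s)\big[PX^1,\dots,PX^{j-1},PX^j+j(I-P)X^j\big].\tag{2.3}$$

Although $X^j$ is not in $l_2$, each term is well defined, since it applies to $X^j$ a continuous linear form independent of $Y^j$.

Our estimator is $T=\mathbb E[\tilde T\mid Y]$, the average over the artificial noise. Since $\mathbb E[\sigma_1L^1(t)\mid Y]=\sigma L(t)$, Jensen's inequality gives

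$$|T-F(s)-\sigma L(\nabla F(s))|_2\le|\tilde T-F(s)-\sigma_1L^1(\nabla F(s))|_2.\tag{2.4}$$

Thus splitting the data costs nothing in the first order term.

### 2.4. The main theorem.

**THEOREM 2.** *Under (2.1), for every $k\ge2$,*

$$c\,(\Delta+\varepsilon^k)\le R_k^\circ\le C\Big[\Delta\Big(1+\frac\Delta\sigma\Big)^{(\ell-2)_+}+\varepsilon^k\Big],\tag{2.5}$$

*and $R_k\asymp\sigma+R_k^\circ$. In particular, if $k\le3$ or $\Delta\le\sigma$, then*

$$R_k^\circ\asymp\Delta+\varepsilon^k,\qquad R_k\asymp\sigma+R(\|\cdot\|^2)+\varepsilon^k.\tag{2.6}$$

COMMENTS. (i) The three terms in $R_k$ come from estimating a linear functional, the squared norm and the signal. The pair $(\hat s,\hat m)$ does not depend on $F$.

(ii) Solidity cannot simply be dropped. On the sphere of radius $r=\sigma^{2/5}$ in $l_2$ we have $\Delta\le2\sigma r$ and $\varepsilon\le r$, so that $\Delta+\varepsilon^3=o(\sigma)$. Yet the sum of the squares of the even coordinates has risk at least $r^2/2\gg\sigma$, because a signal spread at random over many coordinates, all even or all odd, is undetectable.

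(iii) Smoothness refers to the Hilbert norm. Integral functionals $\int\phi(s(x))\,dx$ are in general not twice Fréchet differentiable on $\mathbb L_2$, and for $k>2$ they are not covered.

## 3. Efficiency, rates of convergence and adaptation.

### 3.1. Conditions for efficiency.

**COROLLARY 1.** *Let $k\ge2$ and $\sigma\to0$.*

*(i) Let $\mathcal S$, which may depend on $\sigma$, satisfy (2.1). Then $R_k^\circ=o(\sigma)$ if and only if $\Delta=o(\sigma)$ and $\varepsilon^k=o(\sigma)$.*

*(ii) Let $\mathcal S$ be a fixed solid subset of the unit ball containing a nonzero point. Then $R(F)=O(\sigma)$ for each $F\in\mathcal C^k$ if and only if $R(\|\cdot\|^2)=O(\sigma)$ and $\varepsilon^k=O(\sigma)$.*

For example, let $\mathcal S$ consist of the vectors in the unit ball of $\mathbb R^d$ with at most $b$ nonzero coordinates, $1\le b\le d$. It is known that

$$\varepsilon^2\asymp1\wedge\sigma^2b\log(ed/b),\qquad\rho^2\asymp1\wedge\sigma^2b\log(1+\sqrt d/b);$$

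see Birgé and Massart (2001), Baraud (2002) and Collier, Comminges and Tsybakov (2017). By (2.2), uniformly efficient estimation over $\mathcal C^k$ is possible if and only if

$$b\log(1+\sqrt d/b)=o(n^{1/2})\quad\text{and}\quad b\log(ed/b)=o(n^{1-1/k}).$$

When $d=o(n)$ the first condition is automatic, and more smoothness allows more nonzero coordinates. When $d\ge n^{1+a}$ for some $a>0$, the conditions reduce to $b\log d=o(\sqrt n)$, whatever $k$ is.

### 3.2. Rates slower than $\sigma$.

**THEOREM 3.** *Let $\mathcal S$ be a fixed solid subset of the unit ball such that $\log\Delta/\log\sigma$ tends to a limit $\gamma\in(0,\infty)$ as $\sigma\to0$. Then, for every $k\ge2$, (2.6) holds for all sufficiently small $\sigma$.*

**COROLLARY 2.** *Let $0<p\le2$, $\alpha'=\alpha+1/2-1/p>0$ and $\mathcal S=\{s:\sum_jj^{p\alpha'}|s_j|^p\le1\}$. For $k\ge2$ and $\sigma\to0$, with constants depending on $p$, $\alpha$ and $k$,*

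$$R_k\asymp\sigma+\sigma^{2-p/(1+2p\alpha')}+\sigma^{2\alpha k/(1+2\alpha)}.$$

*In particular, every $F\in\mathcal C^k$ can be estimated at rate $n^{-1/2}$ if and only if $\alpha\ge1/(2p)$ and $k\ge1+1/(2\alpha)$.*

COMMENTS. Linear approximation of these bodies is governed by $\alpha'$, which is smaller than $\alpha$ when $p<2$. The critical smoothness is nevertheless $1+1/(2\alpha)$, rather than the value $1+1/(2\alpha')$ suggested by the widths.

For sets depending on $\sigma$, the condition $\Delta\le\sigma$ in Theorem 2 cannot be relaxed to $\Delta\le\sigma^\gamma$ for any $\gamma<1$.

**PROPOSITION 1.** *Let $2/3<\gamma<1$. For small $\sigma$ there are convex sets satisfying (2.1) for which*

$$\Delta\le C\sigma^\gamma,\qquad\varepsilon\le C\sigma^{(3\gamma-2)/4},\qquad R_k\ge c\,\sigma^{2\gamma-1}.$$

*Hence (2.6) fails for these sets when $k\ge4\gamma/(3\gamma-2)$.*

### 3.3. Adaptive estimation.

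A penalized criterion of the kind introduced by Laurent and Massart (2000) for $\|s\|^2$ can be used to choose among the models given by Theorem 1. The chosen model then serves for all smooth functionals.

**THEOREM 4.** *Let $\mathcal S_1,\dots,\mathcal S_M$ satisfy (2.1), each in its own orthonormal basis, with characteristics $\Delta_\nu$ and $\varepsilon_\nu$. Set $x=\log(eM/\sigma)$ and $\bar\Delta_\nu=\sqrt x\,\Delta_\nu+\sigma^2x$. For each $F\in\mathcal C^k$ there is an estimator $T$ such that, for all $\nu$ and all $s\in\mathcal S_\nu$,*

$$|T-F(s)-\sigma L(\nabla F(s))|_2\le C\Big[\bar\Delta_\nu\Big(1+\frac{\bar\Delta_\nu}\sigma\Big)^{(\ell-2)_+}+\varepsilon_\nu^k\Big].$$

COMMENTS. Some logarithmic loss is unavoidable, already for $\|s\|^2$ [Efromovich and Low (1996)]. We do not claim that its power here is optimal.

## 4. Proof of the model selection theorem.

By scaling we take $\sigma=1$, so that $\delta\ge1$. All constants in this section are absolute.

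The idea is to put a prior on $\mathcal S$, read the coordinates one at a time, and damp each coordinate which the data suggest is active. The damped observation is close to pure noise. Since $\mathcal S$ is solid, the damped signal should then have small norm, which means that most of the signal was on the coordinates singled out. The difficulty is that the damping depends on the noise, whereas the test is only known to work against fixed signals. We deal with this first.

### 4.1. Two inequalities for geometric means.

For $X\ge0$ with $\mathbb E\log_+X<\infty$, let $\mathbf G(X)=\exp\mathbb E\log X$. We have $\mathbf G(XX')=\mathbf G(X)\mathbf G(X')$ and, by concavity of the logarithm, $\mathbf G(X+X')\ge\mathbf G(X)+\mathbf G(X')$. Neither property requires independence.

**LEMMA 1.** *Let $(\mathcal G_j)_{0\le j\le N}$ be a filtration. Let $w_j$ be integrable and $\mathcal G_{j-1}$-measurable, and let $d_j$ be $\mathcal G_j$-measurable, with $|d_j|\le w_j$ and $b_j=\mathbb E[d_j\mid\mathcal G_{j-1}]\ge0$. Set*

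$$\Lambda=\Big(\sum_jw_j^2\Big)^{1/2}+\max_r\Big|\sum_{j\le r}d_j\Big|.$$

*Then $\mathbf G(\Lambda)\ge c_*\sum_j\mathbf G(b_j)$ for an absolute constant $c_*\in(0,1]$.*

PROOF. We may assume that $\Gamma=\sum_j\mathbf G(b_j)>0$. Let $\mu_j=\mathbf G(b_j)/\Gamma$ and, when $\mu_j>0$, let $z_j=b_j/\mu_j$. Then $\mathbb E\log z_j=\log\Gamma$, so it suffices to prove that

$$\sum_j\mu_j\,\mathbb E\log_+(z_j/\Lambda)\le C.\tag{4.1}$$

For $i\ge2$, let $J_i$ be the random set of indices with $\mu_j>0$ and $4^i\le z_j/\Lambda<4^{i+1}$. The indices $j\in J_i$ such that $\mu(J_i\cap[j,N])<2^{-i}$ have total mass at most $2^{-i}$.

For any other $j\in J_i$, we have $\sum_{r\ge j}b_r\ge2^i\Lambda$ and $\sum_{r\ge j}d_r\le2\Lambda$. Moreover $y=4^{-i}z_j$ satisfies $\Lambda\le y<4\Lambda$. Therefore

$$\sum_{r\ge j}(b_r-d_r)\ge2^{i-3}y\qquad\text{and}\qquad\sum_{r\ge j}w_r^2\le y^2.\tag{4.2}$$

For fixed $i$ and $j$, the variable $y$ is positive and $\mathcal G_{j-1}$-measurable. Hence

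$$y^{-1}\sum_{r\ge j}(b_r-d_r)\mathbb 1\{w_j^2+\dots+w_r^2\le y^2\}$$

is a sum of martingale differences with second moment at most 1. By Chebyshev's inequality, (4.2) has probability at most $4^{3-i}$. Thus $\mathbb E\mu(J_i)\le2^{-i}+4^{3-i}$, and summing these bounds with weights $(i+1)\log4$ gives (4.1). □

For a power series $\Phi(x)=\sum_ac_ax^a$ in $N$ variables, we set $\|\Phi\|_*^2=\sum_ac_a^2\prod_j(2a_j)!$. For $y\ge0$, let $\nu_y$ be the equal mixture of $\mathcal N(\sqrt y,1)$ and $\mathcal N(-\sqrt y,1)$.

**LEMMA 2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. To each polynomial $\Phi$ with nonnegative coefficients one can associate a function $T_\Phi\ge\Phi(0)$ of $(H_j,H_j')_{j\le N}$ such that:*

*(i) If these $2N$ variables are independent standard normal, then $\mathbb ET_\Phi^2\le3\|\Phi\|_*^2$.*

*(ii) Suppose that $(H_j,H_j')$ is adapted to a filtration $(\mathcal H_j)$ and has conditional law $\nu_{y_j}\otimes\nu_{y_j}$ given $\mathcal H_{j-1}$, where $y_j$ is bounded and $\mathcal H_{j-1}$-measurable. Then*

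$$\mathbf G(T_\Phi)\ge\Phi\big(c_0\mathbf G(y_1),\dots,c_0\mathbf G(y_N)\big).$$

PROOF. We use induction on the number of variables, starting from $T_\Phi=\Phi$ for constants. Grouping the monomials by their last variable, write

$$\Phi(x)=\Phi(0)+\sum_j\sum_{a\ge1}x_j^a\,\Phi_{j,a}(x_1,\dots,x_{j-1}).$$

Then $\|\Phi\|_*^2=\Phi(0)^2+\sum_{j,a}(2a)!\,\|\Phi_{j,a}\|_*^2$. Let $\chi(h)=2^{-1/2}-e^{-h^2/2}$, so that $|\chi|\le1$, and define

$$w_j=\sum_{a\ge1}T_{\Phi_{j,a}}\Big(\frac{1+H_j^2}{32}\Big)^a,\qquad d_j=w_j\,\chi(H_j'),\qquad T_\Phi=\Phi(0)+\Lambda,$$

with $\Lambda$ as in Lemma 1.

(i) Here the $d_j$ are martingale differences, and Doob's inequality gives $\mathbb ET_\Phi^2\le3\Phi(0)^2+15\sum_j\mathbb Ew_j^2$. Since $\mathbb E\exp((1+H_j^2)/4)\le2$, we have $\mathbb E(1+H_j^2)^{2a}\le2\cdot16^a(2a)!$. The Cauchy–Schwarz inequality with weights $2^{-a}$ yields

$$\mathbb Ew_j^2\le\sum_{a\ge1}2\cdot32^{-a}(2a)!\,\mathbb ET_{\Phi_{j,a}}^2\le\frac3{16}\sum_{a\ge1}(2a)!\,\|\Phi_{j,a}\|_*^2,$$

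which proves (i).

(ii) We apply Lemma 1 with $\mathcal G_{j-1}$ generated by $\mathcal H_{j-1}$ and $H_j$, and $\mathcal G_N=\mathcal H_N$. The conditional means are

$$b_j=w_j\,\frac{1-e^{-y_j/4}}{\sqrt2}\ge\frac{w_jy_j}{6(1+y_j)}\ge\frac16\sum_{a\ge1}T_{\Phi_{j,a}}\Big(\frac{y_j(1+H_j^2)}{32(1+y_j)}\Big)^a.$$

If $H=\pm\sqrt y+Z$ with $Z$ standard normal, then $1+y\le2(1+H^2)(1+Z^2)$. It follows that $\mathbf G\big((1+H_j^2)/(1+y_j)\big)\ge1/4$. Consequently

$$\mathbf G(T_\Phi)\ge\Phi(0)+\frac{c_*}6\sum_j\sum_{a\ge1}\mathbf G(T_{\Phi_{j,a}})\Big(\frac{\mathbf G(y_j)}{128}\Big)^a,$$

and the induction closes with $c_0=c_*/768$. □

### 4.2. A sequential selection rule.

We shall use the following case of the reverse hypercontractive inequality of Borell (1982). If $W$ and $W'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho^2\le1/2$, and $f$ is bounded above and away from zero, then

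$$\mathbb E\Big[\frac1{\mathbb E[f(W')\mid W]}\Big]\le\frac1{\mathbf G(f(W'))}.\tag{4.3}$$

Let $\mathcal S_N$ be the set of elements of $\mathcal S$ supported by $\{1,\dots,N\}$.

**LEMMA 3.** *There are absolute constants $c_1,C_1>0$ such that the following holds with $\tau=c_1/\delta$. Let $s$ have a finitely supported prior on $\mathcal S_N$ and, given $s$, let $Y\sim\mathcal N(s,I/32)$. For any ordering of the coordinates there are statistics $\phi_j\in\{0,1\}$, each depending only on $Y_j$ and on the preceding coordinates of $Y$, such that*

$$\mathbb E\sum_j\big[s_j^2(1-\phi_j)+\tau\phi_j\big]\le C_1\delta+\tfrac12\mathbb E\|s\|^2.$$

PROOF. We may use the natural ordering. Set $\theta=\mathbb E\|s\|^2$, and let $\kappa\in(0,1]$ be chosen later.

*Step 1. A power series.* Let $\varphi$ be the test of Definition 3, averaged over the coordinates beyond $N$. From an observation $O\sim\mathcal N(s,I)$ and $r-1$ independent standard Gaussian vectors, an orthogonal transformation produces independent vectors $O^{r,1},\dots,O^{r,r}$ with law $\mathcal N(s/\sqrt r,I)$. Let

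$$U=1+\sum_{r\ge1}4^r\,\mathbb E\Big[\prod_{i\le r}\varphi(O^{r,i})\Bigm|O\Big].$$

Under $s=0$, the $\mathbb L_2$ norm of $U$ is at most $\sum_{r\ge0}4^r8^{-r}=2$. For $s\in\mathcal S_N$, the term $r=\lfloor\|s\|^2/\delta\rfloor$ shows that $\mathbb E_sU\ge2^{\|s\|^2/\delta-1}$, because $s/\sqrt r\in\mathcal S$ when $r\ge1$.

The Hermite expansion of $U$ gives $\mathbb E_sU=\sum_\beta u_\beta s^\beta/\sqrt{\beta!}$, with $\sum u_\beta^2\le4$ and absolute convergence. We average this identity over the signs of the $s_j$, which leaves only even multi-indices, and then replace the coefficients by their moduli. We obtain a power series $\Phi$ with nonnegative coefficients such that $\Phi(0)\ge1$, $\|\Phi\|_*^2\le4$ and

$$\Phi(s_1^2,\dots,s_N^2)\ge2^{\|s\|^2/\delta-1}\qquad\text{for all }s\in\mathcal S_N.\tag{4.4}$$

*Step 2. A damped observation.* Given $s$, let $A,B,B'$ be independent with law $\mathcal N(s,I)$, and let $\bar Y$ be their average. Define

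$$v_j=v_j(\bar Y)=\mathbb E[s_j^2\mid\bar Y_1,\dots,\bar Y_{j-1}],\qquad\lambda_j=\frac1{4(1+v_je^{A_j^2}/\kappa)},\qquad y_j=\lambda_js_j^2.$$

Let $H_j$ be $\sqrt{\lambda_j}B_j+\sqrt{1-\lambda_j}Z_j$ multiplied by a random sign, where the sign and the standard normal $Z_j$ are independent of everything else. Define $H_j'$ from $B_j'$ in the same way. For fixed $s$, these variables satisfy the assumption of Lemma 2(ii), with $\mathcal H_{j-1}$ generated by $A_j$ and all variables of index smaller than $j$.

We now bound the Kullback divergence $\mathcal K$ of the marginal law of $(H,H')$ from the standard Gaussian law. Let $\mathcal D_{j-1}$ be generated by the observations and auxiliary variables of index smaller than $j$, without $s$. By sufficiency, $v_j=\mathbb E[s_j^2\mid\mathcal D_{j-1}]$. The density of $\nu_y\otimes\nu_y$ with respect to $\nu_0\otimes\nu_0$ is at $\mathbb L_2$ distance $\sinh y$ from 1. The chain rule, convexity, the bound of the divergence by the chi-square distance, and Minkowski's inequality give

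$$\mathcal K\le\sum_j\mathbb E\Big[\big(\mathbb E[\sinh y_j\mid\mathcal D_{j-1}]\big)^2\Big].$$

Terms with $v_j=0$ vanish. For the others we use

$$\sinh y_j\le\lambda_js_j^2e^{s_j^2/4},\qquad\lambda_j\le\sqrt{\kappa/v_j}\;e^{-A_j^2/2},\qquad\mathbb E_se^{-A_j^2/2}\le e^{-s_j^2/4}.$$

Together they give $\mathbb E[\sinh y_j\mid\mathcal D_{j-1}]\le\sqrt{\kappa v_j}$. Thus $\mathcal K\le\kappa\theta$.

*Step 3. The damped signal is small.* Let $g_j(s)=\mathbf G_s(y_j)\le s_j^2$, the geometric mean being taken for fixed $s$. For any partial sum $\Psi$ of $\Phi$ containing its constant term, the entropy inequality and Lemma 2 give

$$2\,\mathbb E\log\Psi(c_0g(s))\le\mathbb E\log T_\Psi^2\le\mathcal K+\log12.$$

Let $\Psi$ increase to $\Phi$. By solidity, (4.4) applies to the vector with coordinates $\sqrt{c_0g_j(s)}$. Therefore

$$\mathbb E\sum_jg_j(s)\le C\delta(1+\kappa\theta).\tag{4.5}$$

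Set $f_j=1+v_je^{2s_j^2}/\kappa$. Since $A_j^2\le2s_j^2+2(A_j-s_j)^2$, we also have

$$g_j(s)\ge\frac{s_j^2}{4e^2\,\mathbf G_s(f_j)}.\tag{4.6}$$

*Step 4. The rule.* We may realize $\bar Y$ as $Y$ plus an independent Gaussian noise of variance $1/3-1/32$. Let $\tilde v_j=\mathbb E[v_j(\bar Y)\mid Y]$, which depends only on $Y_1,\dots,Y_{j-1}$, and set

$$\phi_j=\mathbb 1\{\tilde v_j\,e^{4Y_j^2}\ge\kappa\}.$$

If $\phi_j=0$, then $\mathbb E_s[f_j\mid Y]=1+\tilde v_je^{2s_j^2}/\kappa\le2e^{4(Y_j-s_j)^2}$. Given $s$, the variable $Y_j-s_j$ has variance $1/32$ and is independent of $\tilde v_j$. By (4.3) with $\varrho^2=3/32$, and then (4.6),

$$s_j^2\,\mathbb P_s(\phi_j=0)\le Cs_j^2/\mathbf G_s(f_j)\le Cg_j(s).$$

On the other hand,

$$\phi_j\le\mathbb 1\{s_j^2>1\}+\kappa^{-1}\tilde v_j\,e^{8+8(Y_j-s_j)^2}.$$

Since $\mathbb E\tilde v_j=\mathbb Es_j^2$, this gives $\mathbb E\phi_j\le C\,\mathbb Es_j^2/\kappa$. With (4.5), the risk in the lemma is at most $C_1\delta(1+\kappa\theta)+C_1\tau\theta/\kappa$ for some $C_1\ge1$. We conclude by taking $\kappa=1/(4C_1\delta)$ and $\tau=\kappa/(4C_1)$. □

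### 4.3. Proof of Theorem 1.

Lemma 3 only halves the risk of the empty model. To iterate it, we let the precision of the observation increase continuously.

Fix $N$ and a finitely supported prior $\pi$ on $\mathcal S_N$. Let $X(t)=ts+W(t)$, where $W$ is an independent Brownian motion in $\mathbb R^N$, and let $(\mathcal F_t)$ be the filtration of $X$. With $\tau$ as in Lemma 3, define

$$v_j(t)=\mathbb E[s_j^2\mid\mathcal F_t],\qquad\psi_l(v)=2^{-l}v\wedge\tau,\qquad G_l(t)=\sum_j\mathbb E\psi_l(v_j(t))$$

for integers $l\ge0$. Each $\psi_l(v_j(t))$ is a supermartingale, so $G_l$ is nonincreasing, and $G_l\le G_0$. Note that $G_0(1)$ is the Bayes risk in model (1.1) for the loss $\|s-s_m\|^2+\tau|m|$.

Fix $t$ and condition on $\mathcal F_t$. Let $l_j$ be the least $l\ge0$ such that $2^{-l}v_j(t)\le\tau$, and set

$$a_j=2^{-l_j}v_j(t)\ge\tfrac12\psi_0(v_j(t)),\qquad s_j'=2^{-l_j/2}s_j,\qquad t_j=t+32\cdot2^{-l_j}.$$

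The conditional law of $s'$ is a finitely supported prior on $\mathcal S_N$, with mean squared norm $\sum_ja_j$. The rescaled increments $2^{l_j/2}(X_j(t_j)-X_j(t))/32$ form an observation with law $\mathcal N(s',I/32)$.

We apply Lemma 3 to this observation, ordering the coordinates by decreasing $l_j$. With this ordering, $\phi_j$ is $\mathcal F_{t_j}$-measurable. Since $\psi_l(v)\le2^{-l}v(1-\phi_j)+\tau\phi_j$, we get

$$\sum_j\mathbb E[\psi_{l_j}(v_j(t_j))\mid\mathcal F_t]\le C_1\delta+\frac12\sum_ja_j,\qquad\text{while}\qquad\sum_j\psi_{l_j}(v_j(t))=\sum_ja_j.$$

The conditional decrements of the supermartingales with $l\ne l_j$ are nonnegative. Taking expectations therefore yields

$$\sum_{l\ge0}\big[G_l(t)-G_l(t+32\cdot2^{-l})\big]\ge\tfrac14G_0(t)-C_1\delta.$$

Integrate over $t\in[u,u+512]$. The $l$th term contributes at most $32\cdot2^{-l}G_0(u)$, so

$$G_0(u+512)\le\tfrac12G_0(u)+4C_1\delta.$$

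After 14 iterations we obtain, with $t_*=1+14\cdot512$,

$$G_0(t_*)\le2^{-14}G_0(1)+8C_1\delta.\tag{4.7}$$

Let $G^*$ be the supremum of $G_0(1)$ over the priors $\pi$. It is finite since $\mathcal S$ is bounded. The image $\pi'$ of $\pi$ under $s\mapsto s/\sqrt{t_*}$ is again a prior on $\mathcal S_N$. Under $\pi'$, the variable $v_j(t_*)$ has the law that $v_j(1)/t_*$ has under $\pi$. Applying (4.7) to $\pi'$ gives

$$G^*\le t_*\big(2^{-14}G^*+8C_1\delta\big).$$

Since $2^{-14}t_*<1/2$, we have $G^*\le C\delta$, uniformly in $N$.

It remains to remove the prior. The sequences $(\phi_j)_{j\ge1}$ of $[0,1]$-valued statistics form a convex set, compact for the product of the weak* topologies of $\mathbb L_\infty(\mathbb P_0)$. For $s\in\mathcal S$ and $N\ge1$, the function

$$(\phi_j)\mapsto\sum_{j\le N}\mathbb E_s\big[s_j^2(1-\phi_j)+\tau\phi_j\big]$$

is affine and continuous, since $\mathbb P_s\ll\mathbb P_0$. Any finite convex combination of these functions has minimum at most $C\delta$. Indeed, one may replace every $N$ by the largest one and use the Bayes rule based on the first $N$ coordinates, the projected prior being supported by $\mathcal S_N$. By the minimax theorem, a single sequence $(\phi_j)$ makes all these functions at most $C\delta$. We put $j$ in $\hat m$ with probability $\phi_j$ and let $N\to\infty$. Since $\tau=c_1/\delta$, the theorem follows. □

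## 5. Proofs of the results about smooth functionals.

### 5.1. Preliminary lemmas.

**LEMMA 4.** *Under (2.1), we have $\Delta\ge c\sigma^2$, $\Delta\asymp\rho^2$ and $\sigma\varepsilon\le C\Delta$. Moreover, from $2\ell+3$ copies one can build $\hat s$ in the unit ball and $\hat m$ such that, with $q=2\ell+2$ and for all $s\in\mathcal S$,*

$$\big|\|\hat s-s\|\big|_q\le C\varepsilon,\qquad\big|\|s-s_{\hat m}\|\big|_q\le C\sqrt\Delta,\qquad\big||\hat m|^{1/2}\big|_q\le C\Delta/\sigma^2.\tag{5.1}$$

PROOF. Take $s\in\mathcal S$ with $\|s\|=\sigma/2$. In the definition of $\Delta$, the estimator must approximate $0$ under $\mathbb P_0$ and $2\sum s_jY_j-\|s\|^2$ under $\mathbb P_s$. The latter variable has norm $c\sigma^2$ in $\mathbb L_2(\mathbb P_0\wedge\mathbb P_s)$, so $\Delta\ge c\sigma^2$.

Let $T$ estimate $\|s\|^2$ with remainder at most $2\Delta$, so that $|T-\|s\|^2|_2\le2\Delta+2\sigma\|s\|$. By Chebyshev's inequality, the test $T>16\Delta$ shows that $C\Delta$ is detectable. Hence $\rho^2\le C\Delta$.

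Dividing a copy by $\sqrt K$ gives an observation of $s/\sqrt K\in\mathcal S$ at noise level $\sigma$. Each copy therefore yields an estimator of $s$ with quadratic risk at most $2K\varepsilon^2$, which we project onto the unit ball. By Theorem 1, it also yields a set $m$ whose loss $\|s-s_m\|^2+\sigma^4|m|/\rho^2$ has mean at most $C\rho^2$.

Higher moments come from the median device of Nemirovsky and Yudin (1983). The median of $2\ell+3$ independent nonnegative variables with mean at most $a$ exceeds $t$ with probability at most $C(a/t)^{\ell+2}$. Its norm in $\mathbb L_{\ell+1}$ is thus at most $Ca$.

Among the $2\ell+3$ estimators, let $\hat s$ be the center of the smallest ball that is centered at one of them and contains $\ell+2$ of them. Its error is at most three times the median error. Let $\hat m$ consist of the indices belonging to at least $\ell+2$ of the sets. An index in $\hat m$ belongs to one of the $\ell+2$ sets with smallest loss, and an index outside $\hat m$ is missed by one of them. So the loss of $\hat m$ is at most $\ell+2$ times the median loss. This proves (5.1), even with $\rho^2$ in place of $\Delta$.

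Given $\hat m$, the estimator $\sum_{j\in\hat m}((Y_j^1)^2-\sigma_1^2)$ differs from $\|s\|^2+2\sigma_1L^1(s)$ by a variable with second moment

$$\|s-s_{\hat m}\|^4+4\sigma_1^2\|s-s_{\hat m}\|^2+2\sigma_1^4|\hat m|.$$

Averaging as in (2.4) gives $\Delta\le C\rho^2$. Finally, the estimator $Y^1_{\hat m}$ shows that $\varepsilon^2\le C(\Delta+\Delta^2/\sigma^2)\le C\Delta^2/\sigma^2$. □

From now on, $h=s-\hat s$.

**LEMMA 5.** *Condition on the copies other than $Y^1,\dots,Y^\ell$. Let $B$ be a $j$-linear form of norm at most 1, where $j\le\ell$. Let $\Pi_1,\dots,\Pi_j$ be orthogonal projections, the first $j-1$ having finite rank. Then*

$$\big|B[\Pi_1X^1,\dots,\Pi_jX^j]-B[\Pi_1h,\dots,\Pi_jh]\big|_2\le j\sigma_1\prod_{i<j}\big(\|h\|+\sigma_1\sqrt{\operatorname{rank}\Pi_i}\big).$$

PROOF. Replace $X^i$ by $h$ successively for $i=j,j-1,\dots,1$. Given $X^1,\dots,X^{i-1}$, the $i$th difference is centered Gaussian with standard deviation at most $\sigma_1\|h\|^{j-i}\prod_{r<i}\|\Pi_rX^r\|$. The factors are independent, and $\mathbb E\|\Pi_rX^r\|^2\le\|h\|^2+\sigma_1^2\operatorname{rank}\Pi_r$. □

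### 5.2. Proof of Theorem 2.

*Upper bound.* We condition on $\hat s$ and $V$, and set $z=\|h\|+\sigma\sqrt{\dim V}$. The Taylor polynomial of degree $\ell$ at $\hat s$ approximates $F(s)$ within $\|h\|^k$.

The term $j=1$ of (2.3) equals $DF(\hat s)[h]+\sigma_1L^1(\nabla F(\hat s))$. Since $\nabla F$ is 1-Lipschitz, replacing $\nabla F(\hat s)$ by $\nabla F(s)$ in the noise term costs at most $\sigma_1\|h\|$.

For $j\ge2$, let $B=D^jF(\hat s)$. Since $\hat s\in V$, we have $h-Ph=s-Ps$. As $B$ is symmetric and $\|h\|\le2$,

$$\big|B[h,\dots,h]-B[Ph,\dots,Ph]-jB[Ph,\dots,Ph,h-Ph]\big|\le C\|s-Ps\|^2.$$

By Lemma 5, the last two terms on the left are estimated in (2.3) with error at most $C\sigma z^{j-1}$. Conditionally, therefore,

$$|\tilde T-F(s)-\sigma_1L^1(\nabla F(s))|_2\le C\big[\|h\|^k+\|s-Ps\|^2+\sigma z(1+z)^{(\ell-2)_+}\big].\tag{5.2}$$

Lemma 4 gives $|z|_q\le C\Delta/\sigma$, and $q\ge2k$. Integrating the square of (5.2) and using (2.4) and (5.1) proves the upper bound in (2.5).

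*Lower bound.* Since $\|\cdot\|^2/4\in\mathcal C^k$, we have $R_k^\circ\ge\Delta/4\ge c\sigma^2$. It remains to prove that $\varepsilon^k\le CR_k^\circ$.

Let $\psi$ be a smooth function equal to 1 near 0 and to 0 on $[1/9,\infty)$. Let $E\subset\mathcal S$ be a finite $\eta$-separated set with at least two points, so that $\eta\le2$. For $\omega:E\to\{0,1\}$, define

$$F_\omega(s)=c_2\eta^k\sum_{t\in E}\omega(t)\,\psi(\|s-t\|^2/\eta^2).$$

The bumps have disjoint supports, so $\|D^jF_\omega\|\le Cc_2\eta^{k-j}$ for $j\le\ell+1$. Thus $F_\omega\in\mathcal C^k$ for a suitable $c_2=c_2(k)$. On $E$ we have $F_\omega=c_2\eta^k\omega$ and $\nabla F_\omega=0$.

Choose $\eta$ by $c_2\eta^k=9R_k^\circ$. By Chebyshev's inequality, every such $\omega(s)$ can be recovered on $E$ with error probability at most $1/16$. Suppose that $E$ has $2^i$ points and lies in a ball of radius $r$, and let $s$ be uniform on $E$. The $i$ binary digits of its label are independent, and by Fano's inequality each has mutual information at least $(\log2)/2$ with $Y$. The information between $s$ and $Y$ is at least the sum of these, and at most $r^2/(2\sigma^2)$. It follows that any $\eta$-separated subset of $\mathcal S$ has at most $2\exp(r^2/\sigma^2)$ points in a ball of radius $r$.

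Now let $E'$ be a maximal $8\eta$-separated subset of $\mathcal S$. Since $E'/8\subset\mathcal S$, the set $E'$ has at most $2\exp(r^2/(64\sigma^2))$ points in a ball of radius $r$. In particular it is finite. Let $\tilde s$ be the maximum likelihood estimator on $E'$, and let $t\in E'$ satisfy $\|t-s\|\le8\eta$. A point $t'$ with $\|t'-t\|\ge32\eta$ has likelihood at least that of $t$ only if $\sigma L(t'-t)\ge\|t'-t\|^2/4$. This has probability at most $\exp(-\|t'-t\|^2/(32\sigma^2))$. Grouping the points by the integer part of $\|t'-t\|^2/\sigma^2$, we get

$$\mathbb E_s\|\tilde s-t\|^2\le(32\eta)^2+2\sigma^2\sum_{i\ge0}(i+1)e^{(i+1)/64-i/32}.$$

Hence $\varepsilon\le C(\eta+\sigma)$, and $\varepsilon^k\le C(R_k^\circ+\sigma^2)\le CR_k^\circ$.

Finally, $|R_k-R_k^\circ|\le\sigma$ and $|R(\|\cdot\|^2)-\Delta|\le2\sigma$. A linear functional and two points at distance $\sigma/2$ give $R_k\ge c\sigma$. The remaining assertions follow. □

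### 5.3. Proof of Theorem 3.

Only the upper bound on $R_k^\circ$ is needed, and by Theorem 2 we may assume that $\gamma\le1$. For $\alpha>0$, set

$$\gamma_j=\frac{2\alpha j^2}{j-1+2\alpha j},\qquad j\ge2.$$

This sequence is strictly increasing, and $\gamma_2=8\alpha/(1+4\alpha)$ increases from 0 to 2 with $\alpha$. We can therefore choose $\alpha$ such that

$$\gamma_2<\gamma<\gamma':=\gamma_3\wedge\Big(\gamma_2+\frac{2\alpha}{1+2\alpha}\Big).$$

We keep the terms $j\le2$ of (2.3). Together with the Taylor remainder, they contribute at most $C(\Delta+\varepsilon^k)$. It suffices to estimate each $B[h,\dots,h]$, where $B=D^jF(\hat s)$ and $3\le j\le\ell$, with error $o(\Delta)$.

Let $N_l=2^{l-1}\sigma^{-2/(1+2\alpha)}$ and $\eta_l=N_l^{-(1+4\alpha)/4}$, and let $J$ be the last $l$ such that $\eta_l\ge\sigma$. Then $1\le J=O(\log(1/\sigma))$ and $\eta_1\to0$. For small $\sigma$ and $l\le J$, the value of $\Delta$ at noise level $\eta_l$ is thus at most $\eta_l^{\gamma_2}=N_l^{-2\alpha}$. We add noise to the last $2\ell+3$ copies and apply Lemma 4 at level $\eta_l$. This gives sets $\hat m_l$ with

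$$\big|\|s-s_{\hat m_l}\|\big|_q\le CN_l^{-\alpha},\qquad\big||\hat m_l|^{1/2}\big|_q\le CN_l^{1/2}.$$

The estimator $Y^1_{\hat m_1}$ shows that $\varepsilon\le CN_1^{-\alpha}=C\sigma N_1^{1/2}$.

Let $P_l$ be the projection onto the span of $\hat s$ and of the basis vectors indexed by $\hat m_1\cup\dots\cup\hat m_l$. Set $P_0=0$, $P_{J+1}=I$ and $\Pi_l=P_l-P_{l-1}$. Then $|\|\Pi_lh\||_q\le CN_l^{-\alpha}$ for $l\le J+1$, and $|\sqrt{\operatorname{rank}\Pi_l}|_q\le CN_l^{1/2}$ for $l\le J$.

Expand $B[h,\dots,h]$ into the $(J+1)^j$ terms $B[\Pi_{l_1}h,\dots,\Pi_{l_j}h]$. By symmetry, consider one with $l_1\le\dots\le l_j$, and set $Q=\prod_{i<j}N_{l_i}$. By Hölder's inequality, estimating this term by zero costs at most

$$C\prod_{i\le j}N_{l_i}^{-\alpha}\le CQ^{-\alpha j/(j-1)}.$$

If $l_{j-1}=J+1$, the product on the left is at most $N_1^{-\alpha}N_{J+1}^{-2\alpha}\le\sigma^{\gamma'}$, because $j\ge3$. Otherwise, Lemma 5 and Hölder's inequality provide a second estimator, with error at most $C\sigma^jQ^{1/2}$. We use the one with the smaller bound, and

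$$\sigma^jQ^{1/2}\wedge Q^{-\alpha j/(j-1)}\le\sigma^{\gamma_j}\le\sigma^{\gamma'}.$$

The total error is $O(\sigma^{\gamma'}\log^\ell(1/\sigma))=o(\Delta)$. We conclude by averaging as in (2.4). □

### 5.4. Proofs of the corollaries.

Corollary 1(i) and the sufficiency in (ii) follow from Theorem 2. For the necessity in (ii), note that $\mathcal C^k$, modulo constants, is the unit ball of a Banach space on which each $F\mapsto R(F)/\sigma$ is a continuous seminorm. If these seminorms are pointwise bounded, the Banach–Steinhaus theorem gives $R_k=O(\sigma)$, and Theorem 2 applies.

For the bodies of Corollary 2, set $\gamma=2-p/(1+2p\alpha')$. It is known that $\varepsilon\asymp\sigma^{2\alpha/(1+2\alpha)}$ [Donoho and Johnstone (1998)] and that $R(\|\cdot\|^2)\asymp\sigma+\sigma^\gamma$ [Donoho and Nussbaum (1990) for $p=2$; Cai and Low (2005) for $p<2$]. If $\gamma\ge1$, then $\Delta=O(\sigma)$ and we use Theorem 2. Otherwise $\Delta\asymp\sigma^\gamma$ and we use Theorem 3. The last assertion follows from Corollary 1(ii), since $\gamma\ge1$ is equivalent to $\alpha\ge1/(2p)$. □

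### 5.5. Proof of Proposition 1.

Let $N=\lceil\sigma^{2\gamma-4}\rceil$, $r=\sigma^{(3\gamma-2)/4}/2$ and $r'=\sigma^{\gamma/2}$. Let $\mathcal S$ consist of the triples $(u,v,A)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^{N\times N}$ whose Euclidean norms satisfy $\|u\|,\|v\|\le r$ and $\|A\|\le r'$.

For small $\sigma$, (2.1) holds and $\varepsilon\le Cr$. The unbiased estimator of $\|u\|^2+\|v\|^2$ gives $\Delta\le C(\sigma^2\sqrt N+r'^2+\sigma r')\le C\sigma^\gamma$. A fixed positive multiple of $F=u^{\mathsf T}Av$ belongs to $\mathcal C^k$.

Take $\zeta,\omega$ independent and uniform on $\{-1,1\}^N$, and set

$$u=r\zeta/\sqrt N,\qquad v=r\omega/\sqrt N,\qquad A=\pm r'\zeta\omega^{\mathsf T}/N.$$

Then $F=\pm\sigma^{2\gamma-1}/4$. Let $\mathbb Q_\pm$ be the two marginal laws of the data, and $\mathbb Q_0$ the law obtained with $A=0$. With $\mu=r'/\sigma$, the usual second moment computation gives

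$$1+\chi^2(\mathbb Q_\pm,\mathbb Q_0)=\mathbb E\exp(\mu^2UU').$$

Here $U$ and $U'$ are independent, each distributed as $\langle\zeta^1,\zeta^2\rangle/N$, where $\zeta^1,\zeta^2$ are two conditionally independent draws from the posterior of $\zeta$ given the observation of $u$.

Thus $U$ is an average of $N$ independent signs. Their mean is $\mathbb E\tanh^2(t^2+tZ)\le2t^2$, where $Z$ is standard normal and $t^2=r^2/(N\sigma^2)\le1/(4\mu)$. So $\mu U$ has mean in $[0,1/2]$, and by Hoeffding's lemma it is sub-Gaussian with variance factor $\mu^2/N\to0$. By uniform integrability, $\limsup\chi^2(\mathbb Q_\pm,\mathbb Q_0)\le e^{1/4}-1$. The total variation distance between $\mathbb Q_+$ and $\mathbb Q_-$ is therefore eventually below $0.6$, and $R(F)\ge c\sigma^{2\gamma-1}$. □

### 5.6. Proof of Theorem 4.

We apply Lemma 4 to each $\mathcal S_\mu$, using the same $2\ell+3$ copies. This gives estimators $\hat s_\mu$ and subspaces $V_\mu$, spanned by the selected basis vectors, with dimensions $N_\mu$ and projections $P_\mu$. If a selected set is infinite, we replace it by the empty set.

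Let $Y'=Y^{\ell+1}$ be the copy not used so far, with noise $L'$. Let $\hat s$ maximize its likelihood among the $\hat s_\mu$, and let $\hat\mu$ maximize

$$\|P_\mu Y'\|^2-\sigma_1^2N_\mu-6\sigma_1^2\sqrt{N_\mu x}.$$

Define $\tilde T$ by (2.3) with $V=V_{\hat\mu}+\mathbb R\hat s$, project it onto $[F(0)-2,F(0)+2]$, and average over the artificial noise.

Let $s\in\mathcal S_\nu$, condition on the preliminary copies, and set $b_\mu=\|s-P_\mu s\|^2$. Up to a term independent of $\mu$, the criterion equals

$$-b_\mu-2\sigma_1L'(s-P_\mu s)+\sigma_1^2(\chi_\mu^2-N_\mu)-6\sigma_1^2\sqrt{N_\mu x},$$

where $\chi_\mu^2$ is chi-square with $N_\mu$ degrees of freedom. By Lemma 1 of Laurent and Massart (2000),

$$\mathbb P\big(|\chi_\mu^2-N_\mu|>2\sqrt{N_\mu t}+2t\big)\le2e^{-t}.$$

We take $t=5x$, and we also require $|L'(w)|\le\sqrt{10x}\,\|w\|$ for all $w$ of the form $s-P_\mu s$ or $\hat s_\mu-\hat s_\nu$. All these bounds hold outside an event of probability at most $6Me^{-5x}\le\sigma^5$. The two random terms of the criterion then have total modulus at most $b_\mu/2+\sigma_1^2(5\sqrt{N_\mu x}+30x)$. Comparing both selections with the index $\nu$ gives

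$$b_{\hat\mu}+\sigma^2\sqrt{N_{\hat\mu}}\le C\big(b_\nu+\sigma^2\sqrt{N_\nu x}+\sigma^2x\big),\qquad\|h\|\le\|\hat s_\nu-s\|+C\sigma\sqrt x.$$

Since $\|h\|\le2$, the second inequality implies $\|h\|^k\le C(\|\hat s_\nu-s\|^k+\sigma^2x)$. Inserting these bounds in (5.2) and integrating with Lemma 4 gives the stated bound outside the exceptional event.

Finally, the distance from $F(s)+\sigma_1L^1(\nabla F(s))$ to $[F(0)-2,F(0)+2]$ is at most $\sigma_1^2L^1(\nabla F(s))^2$. The projection and the exceptional event therefore add at most $C\sigma^2$ to the $\mathbb L_2$ error. □
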